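# Limits on the Precision of the Population Rate in Finite Neuron Ensembles with Multiplicative Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In Hasegawa's rate-code model of $N$ neurons, the moment equations give the population rate $R$ a variance proportional to $1/N$ at fixed coupling. We ask how far other couplings can improve on this. The neurons have real-valued rates, linear relaxation $\lambda$, linear multiplicative noise $\alpha>0$ and additive noise $\beta>0$. Each receives an arbitrary locally Lipschitz function of the present rates of the *other* neurons. Put $c_v=\alpha/\sqrt{2\lambda}$.

For $c_v<1/\sqrt2$, we prove that the least stationary root-mean-square error of $R$ about a target $m>0$ is
$$m\,c_v\big(c_v+\sqrt{1+c_v^2}\big)/N,$$
to leading order as $N\to\infty$ and then $\beta\to0$. Affine couplings miss this optimum by an explicit factor that diverges as $c_v\uparrow1/\sqrt2$. At fixed $\beta$ we obtain upper and lower bounds on the constant.

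If the inputs are bounded uniformly in $N$, the variance is at least of order $N^{-\min(2,\,c_v^{-2}-1)}$ for $c_v<1/\sqrt2$, and $R$ has infinite second moment otherwise. Hasegawa's sigmoid with strong uniform inhibition attains this order for targets within its range.

## 1 Introduction

A population rate code is useful to the extent that averaging removes noise. Independent neurons leave an error of order $N^{-1/2}$, and inhibitory feedback can reduce it [2]. Boerlin, Machens and Denève [3] designed spiking networks with error of order $1/N$. Kadmon, Timcheck and Ganguli [4] developed a mean-field theory of this improvement for a family of rate networks with additive noise. Their connectivity includes self-inhibition, and without delays their error keeps decreasing as the feedback grows.

Hasegawa [1] introduced a rate model with multiplicative noise and no self-coupling. For linear relaxation and linear noise it is the Stratonovich equation
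$$\dot r_i=-\lambda r_i+H\Big(\frac{w}{N-1}\sum_{j\ne i}r_j+I\Big)+\alpha r_i\dot W_i+\beta\dot W_i',\qquad H(x)=\frac{x}{\sqrt{1+x^2}},\tag{1}$$
with independent Brownian motions $W_i,W_i'$. Let $\mu$ and $\rho$ be the stationary mean and variance of $R=N^{-1}\sum r_i$. The augmented moment method (AMM) gives the approximation [1, Eq. (58)]
$$\rho=\frac{\alpha^2\mu^2+\beta^2}{2N(\lambda-\alpha^2-wh_1)},\qquad h_1=H'(w\mu+I).\tag{2}$$

Limits valid for arbitrary nonlinear feedback have been studied for birth–death networks whose components do not regulate themselves. Yan et al. [5] conjectured that the components cannot all be quieter than they are without control. Ripsman, Kell and Hilfinger [6] and Anderson [7] established such trade-offs by balancing stationary information flows. Lemma 1 below is a diffusion counterpart of that balance. Those results concern the fluctuations of single components, and do not determine the best precision of a population average.

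Our aim is to find that precision under multiplicative noise. Inhibition that holds the sum of the rates fixed spreads the individual rates apart, and a wider spread injects more noise into the sum. The optimum therefore depends on the shape of the rate distribution, which a second-moment theory does not resolve.

We prove a lower bound that accounts for this effect, and construct networks that approach it as $\beta\to0$. In the construction, a few rapidly oscillating neurons let all the others behave as if they were self-coupled. The use of fast motion to redistribute damping at fixed trace comes from vibrational control and stabilization by noise [8, 9]. We also find the optimal exponent of $N$ when the gain saturates.

Section 2 states and proves the results. Section 3 compares them with the AMM, and Section 4 summarizes their scope.

## 2 Precision of neuron ensembles

### 2.1 Rate-code model and results

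Fix $\lambda,\alpha,\beta>0$ and put
$$\ell=\lambda-\frac{\alpha^2}2,\qquad \kappa=\frac{2\lambda}{\alpha^2},\qquad c_v=\kappa^{-1/2},\qquad\sigma(r)=\sqrt{\alpha^2r^2+\beta^2}.$$
The number $c_v$ is the interspike-interval variability found in [1, Eq. (68)] for an uncoupled neuron with $\beta=0$. We write $\sigma_i=\sigma(r_i)$.

A *network* is a family of locally Lipschitz functions $H_i:\mathbb R^N\to\mathbb R$ such that $H_i$ does not depend on $r_i$. Its dynamics, in Itô form, is
$$dr_i=[-\ell r_i+H_i(r)]\,dt+\alpha r_i\,dW_i+\beta\,dW_i'.\tag{3}$$
Equation (1) is a special case. Rates range over $\mathbb R$, as in the Fokker–Planck calculations of [1] with additive noise. A *stationary state* is an invariant probability law of (3).

For a target $m\in\mathbb R$, define
$$\Lambda_N=\inf\,N\big(\mathbb E(R-m)^2\big)^{1/2}.$$
The infimum runs over all networks and their stationary states with $\mathbb E|r|^2+\sum_i\mathbb E|H_i|<\infty$. Let $\Lambda_N^{\rm aff}\ge\Lambda_N$ be the same infimum over affine $H_i$.

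**Theorem 1.** *Assume $\kappa>2$.*

*(a) Affine networks satisfy*
$$\lim_{N\to\infty}\Lambda_N^{\rm aff}=\frac{\sigma(m)}{\alpha(\sqrt{\kappa-1}-1)}.$$

*(b) Arbitrary networks satisfy*
$$\liminf_{N\to\infty}\Lambda_N\ge\frac{\sigma(m)}{\alpha(\sqrt{\kappa+1}-1)}.$$
*This part holds for every $\kappa>0$.*

*(c) For $m>0$, the bound in (b) becomes exact as $\beta\to0$:*
$$\lim_{\beta\downarrow0}\liminf_{N\to\infty}\Lambda_N=\lim_{\beta\downarrow0}\limsup_{N\to\infty}\Lambda_N=\frac m{\sqrt{\kappa+1}-1}=m\,c_v\big(c_v+\sqrt{1+c_v^2}\big).$$

**Theorem 2.** *(a) Consider any stationary state of a network with $|H_i|\le h$ for all $i$. If $\kappa\le2$, then $\mathbb ER^2=\infty$. If $\kappa>2$, then*
$$\rho\ge c\,N^{-\min(2,\kappa-1)},\qquad c=c(\lambda,\alpha,\beta,h)>0.$$

*(b) If $\kappa>2$ and $\ell|m|<1$, the network (1) with $w=-(N-1)$ and $I=Nm$ has a unique stationary state. It satisfies*
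$$\mathbb E(R-m)^2\le C\,N^{-\min(2,\kappa-1)},$$
*with $C$ independent of $N\ge2$.*

For a diffusion with generator $\mathcal L$, let $\Gamma(f)=\mathcal Lf^2-2f\mathcal Lf$. Thus $\mathcal L\varphi(f)=\varphi'(f)\mathcal Lf+\frac12\varphi''(f)\Gamma(f)$. We use three standard facts about nondegenerate diffusions with locally Lipschitz coefficients.

- **(F1)** There is at most one invariant probability law, and it has a positive continuous density in $W^{1,2}_{\rm loc}$ [10, 11].
- **(F2)** If $U\ge0$ is $C^2$, tends to infinity at infinity, and satisfies $\mathcal LU\le-cU+C$, then an invariant law exists and $\mathbb EU\le C/c$ [11].
- **(F3)** If the coefficients are globally Lipschitz, a probability law with $\mathbb E\mathcal Lf=0$ for all $f\in C_c^\infty$ is invariant [12].

Suppose the coefficients have linear growth and the law has finite second moments. Then the identity $\mathbb E\mathcal Lf=0$ extends from compactly supported functions to every $C^2$ function for which $f$, $\mathcal Lf$ and $\Gamma(f)^{1/2}$ grow at most quadratically. This follows from radial cutoffs and dominated convergence, and we use it without further comment.

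### 2.2 Lower bound for arbitrary networks

#### 2.2.1 Entropy balance

**Lemma 1.** *Consider a stationary state with $\mathbb E|r|^2+\sum\mathbb E|H_i|<\infty$. Let $t_i$ be $C^1$ functions such that $t_i$ and $\sigma_i\partial_it_i$ grow at most linearly. Then*
$$\mathbb E\sum_i\big(2\sigma_i\partial_it_i-t_i^2\big)\le2\lambda N.\tag{4}$$

*Proof.* The density $p$ is a weak solution of
$$\sum_i\partial_i\big(\tfrac12\sigma_i^2\partial_ip-b_ip\big)=0,\qquad b_i=H_i-(\lambda+\alpha^2/2)r_i.$$
Since there is no self-coupling, $\operatorname{div}b=-N(\lambda+\alpha^2/2)$.

Take $\varphi$ with $\varphi(0)=\varphi'(0)=0$ and with $\varphi''\ge0$ continuous and compactly supported in $(0,\infty)$. Put $\Psi(p)=p\varphi'(p)-\varphi(p)$. Testing the equation against $\theta\varphi'(p)$, where $\theta$ is a smooth cutoff, gives
$$\frac12\int\theta\varphi''(p)\sum_i\sigma_i^2(\partial_ip)^2=N\Big(\lambda+\frac{\alpha^2}2\Big)\int\theta\Psi(p)+\int\varphi(p)\Big[b\cdot\nabla\theta+\frac12\sum_i\partial_i(\sigma_i^2\partial_i\theta)\Big].$$
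Dilate $\theta$ so that $\theta\uparrow1$. The last integral tends to zero by dominated convergence, because $\varphi(p)\le Cp$. Next let $\varphi''(p)\uparrow1/p$, so that $\Psi(p)\uparrow p$. We obtain
$$\mathbb E\sum_i\sigma_i^2(\partial_i\ln p)^2=N(2\lambda+\alpha^2).$$
Expand $0\le\mathbb E\sum_i(\sigma_i\partial_i\ln p+\sigma_i'+t_i)^2$ and integrate the terms linear in $\partial_i\ln p$ by parts. Since $(\sigma\sigma')'=\alpha^2$ and $\sigma'^2\le\alpha^2$, this gives (4). ∎

Choose $t_i=a(R-\mu)$, optimize over $a$, and use the convexity of $\sigma$. This gives the preliminary bound
$$\rho\ge\frac{\sigma(\mu)^2}{2\lambda N^2}.\tag{5}$$
It does not yet account for the noise generated by the spread of the rates.

#### 2.2.2 Proof of Theorem 1(b)

Let $\xi=N(R-m)$, fix $k>0$, and suppose that
$$\mathbb E\xi^2\le\frac{\sigma(m)^2}{\alpha^2k^2}.\tag{6}$$
We show that $k^2+2k\le\kappa+O(N^{-1/2})$, uniformly over networks. This excludes (6) for large $N$ whenever $k>\sqrt{\kappa+1}-1$, which proves (b).

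A bar denotes an average over neurons. Put $x_i=r_i-R$ and $s=(\overline{\sigma^2})^{1/2}$. Then
$$s^2=\sigma(R)^2+\alpha^2\overline{x^2},\qquad\bar\sigma\ge\sigma(R).\tag{7}$$
With $b=\alpha^2\sqrt{k(k+1)}$ and $a=kb/\sigma(m)$, apply Lemma 1 to
$$t_i=\frac{(a\xi+f)\sigma_i+bx_i}{s},\qquad f=\frac{\alpha^2R}{s}-\frac{b\,\overline{\sigma x}}{s^2}.$$

We first bound the terms that come from differentiating $s$ and $f$. The weights $p_i=\sigma_i^2/(Ns^2)$ sum to one, and $|\sigma_i\partial_i\ln s|\le\alpha p_i$. The function $f$ is a polynomial in the bounded quantities $R/s$, $\bar\sigma/s$ and $\overline{\sigma r}/s^2$. Differentiating them gives $|\sigma_i\partial_if|\le C(p_i+1/N)$. Also $\sigma_i/s\le\sqrt N$ and $|x_i|/s\le\sqrt N/\alpha$. Therefore
$$\frac1N\sum_i\sigma_i\partial_it_i=as+(a\xi+f)\frac{\alpha^2R}s+\frac{b\bar\sigma}s+O\Big(\frac{1+|\xi|}{\sqrt N}\Big),$$
$$\frac1N\sum_it_i^2=(a\xi+f)^2+2(a\xi+f)\frac{b\,\overline{\sigma x}}{s^2}+\frac{b^2\,\overline{x^2}}{s^2}.$$

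In (4), the terms containing $a\xi+f$ combine to $2(a\xi+f)f-(a\xi+f)^2=f^2-a^2\xi^2$. Set $\omega=\sigma(R)/s$. By (7),
$$2\lambda\ge\mathbb E\Big[\frac{2a\sigma(R)}\omega+2b\omega+\frac{b^2\omega^2}{\alpha^2}-\frac{b^2}{\alpha^2}-a^2\xi^2\Big]-O(N^{-1/2}).$$

Now $b^2\omega^2/\alpha^2\ge2kb\omega-\alpha^2k^2$, and the arithmetic–geometric mean inequality gives
$$\frac{2a\sigma(R)}\omega+2(k+1)b\omega\ge4\alpha^2k(k+1)\sqrt{\sigma(R)/\sigma(m)}.$$
The square root is at least $1-\alpha|R-m|/\sigma(m)$, so its expectation is at least $1-O(1/N)$. Finally, (6) gives $a^2\mathbb E\xi^2\le b^2/\alpha^2=\alpha^2k(k+1)$. Hence
$$\kappa\ge4k(k+1)-k^2-2k(k+1)-O(N^{-1/2})=k^2+2k-O(N^{-1/2}).\qquad∎$$

### 2.3 Affine networks

We prove Theorem 1(a).

*Lower bound.* Let $\mu_i$ be the stationary means and $\Sigma$ the covariance matrix, which is positive definite by (F1). Put $V=N^2\rho$ and $s_i^2=\mathbb E\sigma_i^2=\sigma(\mu_i)^2+\alpha^2\Sigma_{ii}$. The drift matrix $A$ has trace $-N\ell$ and satisfies $A\Sigma+\Sigma A^{\mathsf T}+\operatorname{diag}(s_i^2)=0$. Multiplying by $\Sigma^{-1}$ and taking the trace gives
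$$\sum_is_i^2(\Sigma^{-1})_{ii}=2N\ell.$$

For any vector $u$ we have $(\Sigma^{-1})_{ii}\ge2u_i-u^{\mathsf T}\Sigma u$. Take $u_j=1/V+b\delta_{ij}/s_i^2$ with $b>0$. Then
$$s_i^2(\Sigma^{-1})_{ii}\ge\frac{s_i^2}V+\frac{b^2\sigma(\mu_i)^2}{\alpha^2s_i^2}+2b-\frac{2b}V\sum_j\Sigma_{ij}-\frac{b^2}{\alpha^2}.$$
The first two terms sum to at least $2b\sigma(\mu_i)/(\alpha\sqrt V)$. Average over $i$, use the convexity of $\sigma$, and optimize over $b$:
$$\sqrt{2\ell}\ge\alpha(1-1/N)+\sigma(\mu)/\sqrt V.$$
If $N^2\mathbb E(R-m)^2$ stays bounded, then $\mu\to m$. Since $2\ell=\alpha^2(\kappa-1)$, the lower bound follows.

*Upper bound.* Define $g>0$ by $2(\ell-g)=\alpha\sqrt{2\ell}$, and take
$$H_i=\ell m-g\sum_{j\ne i}(r_j-m).$$
Since $2(\ell-g)>\alpha^2$, fact (F2) applies to $|r|^2$. All means equal $m$. With $\gamma=\operatorname{Var}r_i$ and $s^2=\sigma(m)^2+\alpha^2\gamma$, stationarity gives
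$$N^2\rho=\frac{Ns^2}{2(\ell+(N-1)g)},\qquad\gamma-\rho=\frac{(1-1/N)s^2}{2(\ell-g)}.$$
Solving these equations gives $N^2\rho\to\sigma(m)^2/(\sqrt{2\ell}-\alpha)^2$. ∎

### 2.4 Nonlinear networks

For a density $q$ on $\mathbb R$, put $J(q)=\int\sigma^2q'^2/q$.

**Proposition 1.** *Let $2<\nu<\kappa$. Let $q$ be a smooth positive probability density with mean $m$, proportional to $\sigma^{-\nu-1}$ outside a compact set. If $J(q)<2\lambda+\alpha^2$, then*
$$\limsup_{N\to\infty}\Lambda_N^2\le\frac{\int\sigma^2q}{2\lambda+\alpha^2-J(q)}.\tag{8}$$

We first approach (8) with a reference process that has self-coupling. We then reproduce its error with networks that have none.

#### 2.4.1 Reference process

Define
$$\psi(r)=\ell r+\frac{(\sigma^2q)'}{2q}.$$
A neuron with self-input $\psi$ has generator $\mathcal L_1f=(\sigma^2qf')'/(2q)$ and invariant density $q$. Outside a compact set, $\psi(r)=(\lambda-\nu\alpha^2/2)r$, and this slope is positive. Integration by parts gives
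$$g_*:=\int\psi'q=\tfrac12\big(2\lambda+\alpha^2-J(q)\big)>0.$$

Choose a smooth function $g\ge g_0>0$ that equals $\psi'$ outside a compact set and satisfies $\int gq=g_*$. For example, take $g=(1-\theta)\psi'+c\theta$, with $\theta$ a wide cutoff and $c=\int\theta\psi'q/\int\theta q$. Define $\chi$ by
$$\chi'(r)=\frac2{\sigma(r)^2q(r)}\int_{-\infty}^r(g-\psi')q.$$
Then $\chi'$ has compact support, $\chi$ is bounded, and $\mathcal L_1\chi=g-\psi'$.

Fix $\varepsilon\in(0,1)$ and an integer $M$, chosen below independently of $N$. Divide the $N$ coordinates into three groups:

- $M$ pairs $(v_j,y_j)$;
- a set $B$ of $n'=\lfloor\sqrt N\rfloor$ balancing neurons;
- a set $P$ of $n=N-n'-2M$ principal neurons.

Until the end of Section 2.4.3, write $r=(r_i)_{i\in P\cup B}$ and $x=(r,v,y)$. Put
$$\zeta=\sum_{P\cup B}r_i-Nm,\qquad Q=\sum_j(v_j^2+y_j^2),\qquad X=\sum_P\chi(r_i),$$
$$G=(1-\varepsilon)\sum_Pg(r_i),\qquad D=\sum_P\psi'(r_i)-G.$$

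In the reference process, each coordinate $x_i$ has independent noise of amplitude $\sigma(x_i)$. The drift of $r_i$ is $-\ell r_i+H_i^0$, where
$$H_i^0=\psi(r_i)\quad(i\in P),\qquad H_i^0=\frac1{n'}\Big(\ell Nm-\sum_{j\in P}\psi(r_j)-G\zeta\Big)\quad(i\in B).$$
The coordinates $v_j$ and $y_j$ relax linearly at rate $\ell+D/(2M)$. Let $\mathcal B$ be the generator. By construction,
$$\mathcal B\zeta=-(\ell+G)\zeta,\qquad\mathcal BQ=-\Big(2\ell-\alpha^2+\frac DM\Big)Q+2M\beta^2,\qquad D+\mathcal BX\ge\varepsilon g_0n.\tag{9}$$

Under $q^{\otimes n}$, $D$ is a sum of $n$ independent bounded variables of mean $\varepsilon g_*$. Hoeffding's inequality gives
$$\mathbb P(D<\varepsilon g_*n/2)\le e^{-c_1n},\tag{10}$$
with $c_1>0$ independent of $M$. We fix
$$M>\max\Big\{\frac{2\|\sigma\chi'\|_\infty^2}{\varepsilon g_0},\ \frac{8\|\chi\|_\infty}{c_1}\Big\}.$$

**Lemma 2.** *For each large $N$, take any probability law with finite second moments such that $\mathbb E\mathcal Bf=0$ for all smooth compactly supported functions $f=f(r,Q)$. Then, as $N\to\infty$,*
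$$\mathbb E\zeta^2\to\frac{\int\sigma^2q}{2(1-\varepsilon)g_*},\qquad\mathbb EQ\to0.$$

*Proof.* Radial cutoffs are functions of $(r,Q)$, so the identity extends to the functions used below. By (F3) and (F1), the principal neurons have joint law $q^{\otimes n}$.

Let $d\in\mathbb R^B$ be the deviations of the balancing rates from their average. Then
$$\mathcal B|d|^2\le-2\ell|d|^2+\sum_B\sigma_i^2,\qquad\sum_B\sigma_i^2=n'\beta^2+\alpha^2|d|^2+\frac{\alpha^2}{n'}\Big(\sum_Br_i\Big)^2.\tag{11}$$
We have $2\ell>\alpha^2$ and $\mathbb E(\sum_Br_i)^2\le2\mathbb E\zeta^2+O(N)$. Thus (11) gives
$$\mathbb E\sum_B\sigma_i^2=O\big(\sqrt N+\mathbb E\zeta^2/\sqrt N\big).$$

Since $G\ge(1-\varepsilon)g_0n$ and $g'$ has compact support, both $\mathcal B(1/G)$ and $\sum\sigma_i^2\partial_i(1/G)$ are $O(1/N)$. The identity $\mathbb E\mathcal B(\zeta^2/G)=0$ therefore reads
$$\big(2+O(1/N)\big)\mathbb E\zeta^2=\mathbb E\Big[G^{-1}\sum_P\sigma_i^2\Big]+O(N^{-1/2}).$$
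The $L^1$ law of large numbers gives the first limit.

For the second, let $F=e^{-2X/M}Q^2$. We have $\Gamma(X)\le n\|\sigma\chi'\|_\infty^2$ and $\Gamma(Q)\le4\alpha^2Q^2+4\beta^2Q$. By (9) and the choice of $M$, for large $N$,
$$\mathcal BF\le e^{-2X/M}\Big[\Big(4\alpha^2-\frac{\varepsilon g_0n}M\Big)Q^2+4(M+1)\beta^2Q\Big]\le-F+e^{2n\|\chi\|_\infty/M}.$$
Apply the stationarity identity to $\varphi(F)$, with $\varphi$ concave, nondecreasing and eventually constant, and let $\varphi'\uparrow1$. This gives $\mathbb EF\le e^{2n\|\chi\|_\infty/M}$, and hence $\mathbb EQ^2\le e^{4n\|\chi\|_\infty/M}$. By (10) and the Cauchy–Schwarz inequality,
$$\mathbb E[Q;\,D<\varepsilon g_*n/2]\le e^{-c_1n/4}.$$
On the other hand, $\mathbb E\mathcal BQ=0$ gives $\mathbb E[DQ]\le2M^2\beta^2$. Since $|D|\le Cn$, we conclude that $\mathbb EQ=O(1/n)$. ∎

We also need a Lyapunov function. Fix $\tau>0$ with $(1+\tau)\alpha^2<2\ell$, fix a large $N$, and put
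$$U=1+A\sum_Pr_i^2+|d|^2+\tau\zeta^2+e^{-X/M}Q.$$
For large $A$, and with constants that may depend on $N$,
$$U\asymp1+|x|^2,\qquad\mathcal BU\le-cU+C.\tag{12}$$
To obtain the second inequality, add the following three estimates.

- The form of $\psi$ at infinity gives $\mathcal L_1r^2\le-(\nu-2)\alpha^2r^2+C$.
- Equations (9) and (11) give $\mathcal B(|d|^2+\tau\zeta^2)\le-c(|d|^2+\zeta^2)+C(1+\sum_Pr_i^2)$, because $\tau\inf G>(1+\tau)\alpha^2$ for large $N$.
- Equation (9) and the choice of $M$ give $\mathcal B(e^{-X/M}Q)\le-ce^{-X/M}Q+C$.

#### 2.4.2 Removal of self-coupling

Keep $N$ fixed. We introduce a small parameter $\delta$ and large parameters $L$ and $K$. The constants $c,C$ below may depend on $N$ but not on these three parameters. Constants with a subscript $\delta$ may also depend on $\delta$.

The network has neurons $r_i$ for $i\in P\cup B$, and $z_j,y_j$ for $1\le j\le M$. Define
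$$\Phi=\sum_P\psi(r_i)-\sum_Br_i,\qquad v_j=z_j-\frac{\delta\Phi}M,\qquad\Delta=\frac1\delta\sum_jv_j=\frac1\delta\sum_jz_j-\Phi.$$
Give $z_j$ the input $Kjy_j$, and give $y_j$ the input $-Kjv_j$. Give $r_i$ the input
$$H_i^0+w_i\Delta,\qquad w_i=1\ \ (i\in P),\qquad w_i=G/n'\ \ (i\in B).\tag{13}$$

None of these inputs depends on the neuron that receives it. This is immediate for $z_j$ and $y_j$. For $i\in P$, the term $\psi(r_i)$ cancels against the same term in $\Phi$. For $i\in B$, the balancing rates cancel in $\zeta-\Delta$.

We use the coordinates $x=(r,v,y)$. Let $L'\le C_\delta L$ be the largest absolute value of the inputs (13) on the ball $|x|\le L$. Clip those inputs to $[-L',L']$ and call the results $H_i$. This is still a network in the sense of Section 2.1. Its generator is $K\Omega+\mathcal A$, where $\mathcal A$ does not depend on $K$ and
$$\Omega=\sum_jj\,(y_j\partial_{v_j}-v_j\partial_{y_j}).$$
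The flow of $\Omega$ is a periodic rotation that preserves $r$ and $Q$.

By Itô's formula, the drift of $v_j$ under $\mathcal A$ is
$$-\ell v_j-\frac\delta M\sum_iH_i\partial_i\Phi+O\big(\delta(1+|x|)\big).\tag{14}$$
Its noise coefficients differ from those of the reference process by $O(\delta(1+|x|))$. Since $\sum_iw_i\partial_i\Phi=D$, on the ball the drift (14) equals
$$-\ell v_j-\frac DM\sum_{j'}v_{j'}+O\big(\delta(1+|x|)\big).$$
Consequently, for $f=f(r,Q)$ and $|x|\le L$,
$$\mathcal Af-\mathcal Bf=\Delta\sum_iw_i\partial_if-\frac{2D}M\Big[\Big(\sum_jv_j\Big)^2-\frac Q2\Big]\partial_Qf+\mathcal R_\delta f,\tag{15}$$
where $\mathcal R_\delta$ collects the $O(\delta)$ changes of the coefficients.

For a fixed smooth compactly supported $f$ we have $\mathcal R_\delta f=O(\delta)$. We also have $|\mathcal R_\delta U|\le C\delta U$. Indeed, every term of $\mathcal R_\delta$ contains a $v$-derivative, so it acts only on $e^{-X/M}Q$, and $\sigma\chi'$ is bounded.

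The first two terms on the right of (15) average to zero over each orbit of $\Omega$. For the second term, this uses that the frequencies $1,\dots,M$ are distinct. Thus fast rotation reproduces the reference process inside the ball. It remains to show that excursions outside the ball contribute negligibly to the stationary second moments.

#### 2.4.3 Stationary moments

For small $\delta$, $L\ge1$ and $|x|\ge1$, we have
$$\mathcal A|x|^2\le-c|x|^2+C_\delta L|x|,\qquad\big|\mathcal A|x|^2\big|\le C_\delta|x|^2,\qquad c|x|^4\le\Gamma(|x|^2)\le C|x|^4.\tag{16}$$
The first estimate follows from (14), $2\ell>\alpha^2$ and $|H_i|\le C_\delta L$. The second follows from $|H_i|\le C_\delta|x|$. The lower bound in the third follows from $\sum x_i^2\sigma(x_i)^2\ge\alpha^2|x|^4/N$.

*The limit $K\to\infty$.* By (16) and $\Omega|x|^2=0$, fact (F2) applies to $(1+|x|^2)^{1+\eta}$ for small $\eta>0$, uniformly in $K$. A subsequence of the stationary states therefore converges, together with its second moments, to a law $\pi_{\delta,L}$.

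Dividing the stationarity identity by $K$ shows that $\int\Omega f\,d\pi_{\delta,L}=0$ for all $f\in C_c^\infty$. Hence $\pi_{\delta,L}$ is rotation invariant. Also $\int\mathcal Af\,d\pi_{\delta,L}=0$ for test functions $f=f(r,Q)$, because $\Omega f=0$. Expectations in the next two steps refer to $\pi_{\delta,L}$, with $L$ large.

*Inner region.* By (12) and (15), for small $\delta$ the orbit average of $\mathcal AU$ is at most $-cU+C$ on the ball. Also $\Gamma(U)\le CU^2$.

Let $\theta$ be a smooth nonincreasing function equal to $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Take $\varphi'(u)=u^\eta\theta(u/(c_2L^2))$, with $c_2$ so small that $\varphi'(U)$ vanishes outside the ball. Stationarity and rotation invariance give
$$0=\mathbb E\mathcal A\varphi(U)\le\mathbb E\big[\theta(U/(c_2L^2))\,U^\eta(-cU+C+C\eta U)\big].$$
For small $\eta>0$ and some $c_0>0$, both independent of $\delta$ and $L$, it follows that
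$$\mathbb E\big[|x|^{2+2\eta};\,|x|\le c_0L\big]\le C.\tag{17}$$

*Outer region.* Put $u=\ln(|x|/(c_0L))$. By (16), on $\{u\ge-1\}$ we have $|\mathcal Au|\le C_\delta$ and $c\le\Gamma(u)\le C$. There is also $u_\delta>0$, independent of $L$, such that
$$\mathcal Au+\Gamma(u)=\frac{\mathcal A|x|^2}{2|x|^2}\le-c\qquad\text{for }u\ge u_\delta.$$

Choose a smooth $\varphi$, independent of $L$, that vanishes on $(-\infty,-1]$ and has $\varphi'>0$ elsewhere. Require that
$$\varphi''/\varphi'=-A_\delta\ \text{ on }[0,u_\delta],\qquad\varphi''/\varphi'\le2\ \text{ on }[u_\delta,u_\delta+1],\qquad\varphi''/\varphi'=2\ \text{ beyond}.$$
If $A_\delta$ is large, the diffusion term dominates the drift on $[0,u_\delta]$. Thus $\mathcal A\varphi(u)\le-c_\delta e^{2u}$ for all $u\ge0$, while $\mathcal A\varphi(u)\le C_\delta$ for $-1\le u\le0$. The identity $\mathbb E\mathcal A\varphi(u)=0$ and (17) give
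$$\mathbb E\big[|x|^2;\,|x|>c_0L\big]\le C_\delta L^2\,\mathbb P(-1\le u\le0)\le C_\delta L^{-2\eta}.\tag{18}$$

*End of the proof of Proposition 1.* Let $\delta\to0$, and let $L\to\infty$ fast enough that the right side of (18) tends to zero. By (17) and (18), $|x|^2$ is uniformly integrable along this sequence. A subsequence of $\pi_{\delta,L}$ converges, with its second moments, to a law $\pi$. By (15) and rotation invariance, $\pi$ satisfies the hypothesis of Lemma 2.

In the actual networks,
$$N(R-m)=\zeta+\sum_j(v_j+y_j)+\delta\Phi.$$
Passing through both limits gives
$$\Lambda_N\le(\mathbb E_\pi\zeta^2)^{1/2}+(2M\,\mathbb E_\pi Q)^{1/2}.$$
Let $N\to\infty$, apply Lemma 2, and then let $\varepsilon\to0$. ∎

#### 2.4.4 Proof of Theorem 1(c)

Put $k=\sqrt{\kappa+1}-1$, so that $\kappa-k=k(k+1)$. The gamma density $q\propto r^{k-1}e^{-kr/m}$ on $(0,\infty)$ has mean $m$ and satisfies
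$$\int r^2q=m^2(1+1/k),\qquad\int r^2q'^2/q=k+1.$$
Cut off $\sqrt q$ smoothly in the variable $\ln r$, normalize, and dilate to restore the mean. This gives densities $q_0$ with $\sqrt{q_0}\in C_c^\infty(0,\infty)$ for which both integrals are arbitrarily close to the displayed values.

For fixed $\beta$, let $q_1$ be any smooth positive density with mean $m$ and the tails required in Proposition 1. Then $J(q_1)<\infty$. Since $J$ is convex, for small $\beta$ we may apply the proposition to $(1-t)q_0+tq_1$ and let $t\downarrow0$. Next let $\beta\downarrow0$, and finally let $q_0$ approach the gamma density. We obtain
$$\limsup_{\beta\downarrow0}\limsup_{N\to\infty}\Lambda_N^2\le\frac{m^2(1+1/k)}{\kappa-k}=\frac{m^2}{k^2}.$$
Theorem 1(b) gives the matching lower bound. ∎

### 2.5 Networks with saturating gain

#### 2.5.1 Proof of Theorem 2(a)

We use the familiar principle that a heavy-tailed sum becomes large through one large term. The point is to bound the interacting rates on both sides by independent variables.

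Run the stationary process on the whole time axis, and put $Z_i(t)=\exp[-\lambda t+\alpha(W_i(0)-W_i(-t))]$. Variation of constants from time $-T$, followed by $T\to\infty$, gives
$$|r_i(0)-Y_i|\le hA_i,\qquad A_i=\int_0^\infty Z_i\,dt.$$
Here $Y_i$ is the stationary solution without input, driven by the same noises. Given $W_i$, it is a centered Gaussian with variance $\beta^2V_i$, where $V_i=\int_0^\infty Z_i^2\,dt$. The pairs $(A_i,Y_i)$ are independent and identically distributed, whatever the network.

Dufresne's identity [13] states that, for $a,b>0$, the integral $\int_0^\infty e^{aW(t)-bt}dt$ has the law of $2/(a^2\mathsf G)$, where $\mathsf G$ is gamma distributed with shape $2b/a^2$ and unit scale. Hence, for $x\ge1$,
$$\mathbb P(A_i>x)\le Cx^{-\kappa},\qquad\mathbb P(\sqrt{V_i}>x)\asymp x^{-\kappa}.$$
It follows that the independent variables $U_i=|Y_i|+hA_i\ge|r_i|$ satisfy
$$\mathbb P(U_i>x)\le Cx^{-\kappa}.\tag{19}$$

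For a large constant $C_1$, the event $\{\sqrt{V_i}>x,\ A_i\le C_1x\}$ has probability at least $cx^{-\kappa}$. On this event, given $W_i$, we have $|Y_i|>(1+hC_1)x$ with probability bounded below. Thus $\mathbb P(|Y_i|-hA_i>x)\ge cx^{-\kappa}$.

The $N$ events
$$\Big\{|Y_i|-hA_i>x,\ \sum_{j\ne i}U_j\le x/2\Big\}$$
are disjoint, and each implies $N|R|>x/2$. Therefore
$$\mathbb P(N|R|>x/2)\ge cNx^{-\kappa}\,\mathbb P\Big(\sum_{j\ne1}U_j\le x/2\Big).\tag{20}$$

If $\kappa\le2$, letting $x\to\infty$ in (20) shows that $\mathbb ER^2=\infty$.

If $\kappa>2$, take $x=(4\mathbb EU_1+2)N$. The last probability in (20) is at least $1/2$ by Markov's inequality. Since $|\mu|\le\mathbb EU_1$, we get $\mathbb P(|R-\mu|>1)\ge cN^{1-\kappa}$, and so $\rho\ge cN^{1-\kappa}$. By (19), Lemma 1 also applies, and (5) gives $\rho\ge\beta^2/(2\lambda N^2)$. ∎

#### 2.5.2 Proof of Theorem 2(b)

Existence and uniqueness follow from (F1) and from (F2) applied to $|r|^2$. With $\xi=N(R-m)$, neuron $i$ receives $H(r_i-\xi)$. The drift of $\xi$ is
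$$-\ell\xi-\ell Nm+\sum_iH(r_i-\xi).$$
Choose $a,\delta>0$ with $H(a)=\ell|m|+\delta$. Then, for $\xi\ne0$,
$$\operatorname{sgn}(\xi)H(r_i-\xi)\le-\ell|m|-\delta+2\cdot\mathbf 1\{|\xi|\le|r_i|+a\}.$$

Put $\omega=N|\xi|/(N+|\xi|)$, and define $f$ by $f'(\xi)=\xi\omega$. Then
$$|f'|\le\xi^2,\qquad f''\le2\omega,\qquad\xi^2\omega+N|\xi|\omega=N\xi^2.$$
The identity $\mathbb E\mathcal Lf(\xi)=0$, divided by $N$, gives
$$\min(\ell,\delta)\,\mathbb E\xi^2\le2\mathbb E(U_1+a)^2+\mathbb E\Big[\frac\omega N\sum_i\sigma_i^2\Big].\tag{21}$$

Split $N^{-1}\sum U_i^2=T_1+T_2$ according to whether $U_i\le N$ or $U_i>N$. Independence and (19) give
$$\mathbb ET_1^2\le(\mathbb EU_1^2)^2+\frac1N\mathbb E[U_1^4;U_1\le N]\le C(1+N^{3-\kappa}),\qquad N\,\mathbb ET_2\le CN^{3-\kappa}.$$
Since $\omega\le\min(|\xi|,N)$, the last term of (21) is at most
$$(\mathbb E\xi^2)^{1/2}\big(\beta^2+\alpha^2(\mathbb ET_1^2)^{1/2}\big)+\alpha^2N\,\mathbb ET_2.$$
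Hence $\mathbb E\xi^2\le C(1+N^{3-\kappa})$. Dividing by $N^2$ completes the proof. ∎

## 3 Discussion

The AMM solution [1, Eqs. (57) and (58)] requires $wh_1>-(N-1)(\lambda-\alpha^2)$ for the local variance to be positive. At the end of this range, (2) would give $N\sqrt\rho=\sigma(\mu)/\sqrt{2(\lambda-\alpha^2)}$. The table compares this extrapolation with Theorem 1 in the limit $\beta\to0$. The numerical values use $\lambda=1$ and $\alpha=0.5$, as in the figures of [1].

| | Limiting value of $N\times$ relative error | Value at $\kappa=8$ |
|---|---|---|
| AMM extrapolation | $1/\sqrt{\kappa-2}$ | 0.408 |
| Optimum over all networks | $1/(\sqrt{\kappa+1}-1)$ | 0.500 |
| Optimum over affine networks | $1/(\sqrt{\kappa-1}-1)$ | 0.608 |

For $\kappa>3$, the extrapolated precision is beyond the reach of every large network. This does not conflict with the use of the AMM for small fluctuations, since its local variance diverges at that endpoint.

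Nonlinear coupling is strictly better than affine coupling in this limit, although the uncoupled equation is linear and the cost is quadratic. As $\kappa\downarrow2$, the affine constant diverges, while the optimal constant tends to $1/(\sqrt3-1)\approx1.37$.

The gain comes from reshaping the rate distribution. An uncoupled neuron with $\beta=0$ has gamma-distributed intervals $1/r$ [1, Eq. (33)], so its rate has a power-law tail. In the networks of Section 2.4, the rates of the principal neurons are themselves approximately gamma distributed.

A saturating gain cannot remove the power-law tail, and this causes the change of exponent in Theorem 2. The best variance has order $N^{-2}$ for $c_v\le1/\sqrt3$, and order $N^{1-1/c_v^2}$ for $1/\sqrt3<c_v<1/\sqrt2$. For larger $c_v$ the second moment is infinite. Both thresholds, about $0.58$ and $0.71$, lie within the range $0.5$–$1.0$ quoted for cortical neurons in [1].

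## 4 Conclusion

For Hasegawa's model with linear relaxation, linear multiplicative noise, no self-coupling and $\kappa>2$, we have determined:

(i) the optimal constant in the $1/N$ error over all networks, in the limit $N\to\infty$ followed by $\beta\to0$;

(ii) the optimal constant over affine networks, for every $\beta>0$;

(iii) the optimal exponent for bounded inputs, which the original sigmoid attains.

We have not determined the optimal nonlinear constant at fixed $\beta>0$. It lies between the values in Theorem 1(a) and (b), whose ratio is $1+O(\alpha^2/\lambda)$ for weak multiplicative noise, and it also obeys (8). The networks that approach the optimum use large inputs of both signs and fast oscillations, so they establish sharpness without being a biological proposal. Delayed inputs and other relaxation or noise functions are not covered.
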